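\documentclass[10pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\renewcommand{\proofname}{\textup{proof}}
\newcommand\keyword[1]{\textit{\textbf{Keywords---}}\textbf{#1}}
\newcommand\ucite[1]{\textsuperscript{\cite{#1}}}
\newcommand\R{\mathbb{R}}
\newcommand\fg{\mathfrak{g}}
\newcommand\fn{\mathfrak{n}}
\newcommand\fa{\mathfrak{a}}
\newcommand\fh{\mathfrak{h}}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\title{Local and Global Observability of VINS and LINS\\ with Unknown Sensor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all unobservable directions, and all states with equal Lie derivatives, of a noise-free aided inertial navigation system in which the time-invariant IMU response and the smooth observation function are both arbitrary and unknown. Two assumptions are made: the inputs satisfy no nontrivial relation $\tau a+\omega\times r+w=0$, and the Taylor series of the observation depends on position. Neither can be weakened in this generality. For a Vision-aided Inertial Navigation System (VINS) with known gravity, one image coordinate of one feature, seen through an unknown lens, determines the navigation state and a 30-parameter IMU calibration, globally, up to translation and rotation about gravity. For a Lidar-aided system (LINS) with a biased IMU, the ambiguities are found for every smooth pose observation that depends on position. For invertible affine IMU responses, an arbitrarily short piece of one generic $C^k$ input suffices, even with an unknown time offset and rolling shutter.
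\end{abstract}

\keyword{Aided inertial navigation, global observability, self-calibration, Galilei algebra}

\section{INTRODUCTION}

A consistent estimator for VINS or LINS has to respect the directions about which the data carry no information. For the nonlinear VINS model, Hesch et al.\ found four: global translation and rotation about gravity.\ucite{Hesch} Li proved that there are no others at any state where two features lie on different lines of sight, and that one feature is enough for LINS.\ucite{Li} That theorem is local, and it takes the sensors to be calibrated apart from the IMU biases.

More is known for particular sensor models. Martinelli treated a single feature with unknown extrinsics.\ucite{Mar} Yang and Huang treated range and bearing observations of points, lines and planes,\ucite{YH} and Li et al.\ gave the exact unobservable dimensions for lidar edges and planes.\ucite{Li26} Parametric self-calibration of the IMU, the camera and the clock has been analyzed by Lie derivatives\ucite{Huai} and by linearization.\ucite{YGZH} These are also local analyses. Indistinguishable trajectories have been described for an intrinsically calibrated camera viewing a point cloud.\ucite{HTS}

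This paper removes the sensor model from the hypotheses. Under the assumptions (A1) on the inputs and (A2) on the observation, stated in Section 2, Theorem 3.1 lists every model that has the same Lie derivatives as a given one. Theorem 3.2 gives the unobservable directions of every smooth parameterization, and Theorem 3.3 shows that both assumptions are sharp. The IMU response may be nonlinear, the observation may be one unknown scalar function, and three input values can be enough. The VINS and LINS theorems of \cite{Li} are special cases of Corollary 4.1, which needs no second feature. Section 5 treats general lidar scenes. Section 6 treats one generic trajectory with an unknown clock, for invertible affine IMU responses. Noise, drifting biases\ucite{HTS} and missing inertial sensors\ucite{Mar} are not considered.

We run two models side by side and apply Goursat's argument on subalgebras of a product. Describing equivalent systems by Lie algebra homomorphisms is an established idea, used for quantum systems by Albertini and D'Alessandro.\ucite{AD} The Galilei group has been applied to measurement delays by Kelly,\ucite{Kelly} and the automorphisms of $SE_2(3)$ to observer design by van Goor et al.\ucite{vG} The structural facts in Lemmas 3.1 and 3.2 are classical, and are proved for completeness. Section 6 builds on Sussmann's idea of generic universal inputs.\ucite{Sus} Rough inputs are also used for identification by Boull\'e et al.\ucite{BHOT}

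\section{SYSTEM MODEL}

The navigation state is $x=(R,v,p)\in SO(3)\times\R^3\times\R^3$, the global attitude, velocity and position of the IMU. In the notation of \cite{Li}, $R=C^T$. Let $U$ be the set of IMU readings that may occur. A reading $u$ corresponds to a true angular velocity and specific force $\Phi(u)=(\omega(u),a(u))$. The kinematics and the observation are
\begin{equation}
\dot x=f_u(x)=\big(R[\omega(u)\times],\ g+Ra(u),\ v\big),\qquad y=h(x).
\end{equation}
A \emph{model} is a tuple $\Sigma=(x_0,g,\Phi,h)$. Here $x_0=(R_0,v_0,p_0)$ is the initial state, $g\in\R^3$, $\Phi:U\to\R^6$ is any map, and $h$ is any vector-valued $C^\infty$ function near $x_0$. The scene, the optics and the mounting of the sensor are all part of $h$.

Vector fields act on functions by differentiation. We call two models \emph{equivalent}, $\Sigma\sim\Sigma'$, if they have the same Lie derivatives
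\begin{equation}\label{lie}
(f_{u_1}\cdots f_{u_k}h)(x_0),\qquad k\ge0,\quad u_j\in U.
\end{equation}
These are the derivatives of the output under a piecewise-constant reading, taken with respect to the durations of the pieces. Hence indistinguishable models are equivalent, and for analytic observations equivalent models have equal outputs for short durations.\ucite{HK}

For local observability, let the model depend smoothly on a finite-dimensional state vector $z$, with $h$ jointly smooth in $(x,z)$. The codistribution $O$ is spanned by the differentials of \eqref{lie} with respect to $z$. For the model of \cite{Li} it is the row space of the matrix $O$ used there, because the fields $f_u$ have the same real span as the drift and input fields. The derivative along a tangent vector $n$ at $z$ is denoted by $\delta$. In $\delta h$, the point $x$ is held fixed.

Write $F\doteq G$ if $F$ and $G$ have the same Taylor series at $x_0$, or at the corresponding point of their domain. The two assumptions are:
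\begin{itemize}
\item[(A1)] If $\tau\in\R$ and $r,w\in\R^3$ satisfy $\tau a(u)+\omega(u)\times r+w=0$ for all $u\in U$, then $\tau=0$ and $r=w=0$.
\item[(A2)] $\partial h/\partial p\not\doteq0$.
\end{itemize}
Assumption (A1) implies that $a$ is not constant and that the values of $\omega$ do not lie on an affine line. It holds when all six inputs are free, as in \cite{Li}, and for a multirotor with free $\omega$ and variable thrust along one body axis. It even holds for the three values $(\omega,a)=(0,0),(e_1,e_1),(e_2,0)$. Two values never suffice, since they give six equations in seven unknowns.

Two parametric IMU responses will serve as examples. With $u=(u_g,u_a)$, they are
\begin{align}
&\omega=u_g-b_g, && a=u_a-b_a, && U\subset\R^6,\label{bias}\\
&\omega=A_g(u_g-B_ga-b_g), && a=A_a(u_a-b_a), && U=\R^6.\label{full}
\end{align}
In \eqref{full}, which is taken from \cite{YGZH}, $A_g$ is invertible, $B_g$ is arbitrary, and $A_a$ is upper triangular with positive diagonal. The last convention fixes the body axes. This response satisfies (A1), and its 30 parameters are smooth functions of the affine map $\Phi$.

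\section{OBSERVABILITY OF THE GENERAL MODEL}

For $\omega,a,b\in\R^3$, define the vector fields
\[
J_\omega=(R[\omega\times],0,0),\quad K_a=(0,Ra,0),\quad P_b=(0,0,Rb),\quad H=(0,g,v).
\]
Apart from antisymmetry, their only nonzero brackets are
\begin{equation}\label{br}
[J_\omega,J_{\omega'}]=J_{\omega\times\omega'},\quad [J_\omega,K_a]=K_{\omega\times a},\quad [J_\omega,P_b]=P_{\omega\times b},\quad [K_a,H]=P_a.
\end{equation}
They span the ten-dimensional Galilei algebra $\fg=\R H\oplus J\oplus K\oplus P$. Since \eqref{br} does not involve $g$, we regard $\fg$ as one algebra that acts in every model. The field $f_u$ is the element
\[
\xi_u=H+J_{\omega(u)}+K_{a(u)}.
\]
Let $\kappa(\xi)$ be the coefficient of $H$ in $\xi$, and put $\fn=\ker\kappa$ and $\fa=K\oplus P$. The fields in $\fn$ span every tangent space, so
\begin{equation}\label{flat}
F\doteq0\iff (Y_1\cdots Y_kF)(x_0)=0\quad\text{for all }k\ge0,\ Y_j\in\fn.
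\end{equation}
For $S\in SO(3)$, $\lambda\ne0$, $\tau\in\R$ and $r,w\in\R^3$, substitution in \eqref{br} shows that the following maps are automorphisms of $\fg$:
\[
\begin{array}{lllll}
\alpha_{S,\lambda}: & H\mapsto H, & J_\omega\mapsto J_{S\omega}, & K_a\mapsto K_{\lambda Sa}, & P_b\mapsto P_{\lambda Sb},\\[3pt]
\beta_{\tau,r,w}: & H\mapsto H+P_w, & J_\omega\mapsto J_\omega-K_{\omega\times w}+P_{\omega\times r}, & K_a\mapsto K_a+\tau P_a, & P_b\mapsto P_b.
\end{array}
\]
In particular,
\begin{equation}\label{beta}
\beta_{\tau,r,w}(H+J_\omega+K_a)=H+J_\omega+K_{a-\omega\times w}+P_{\tau a+\omega\times r+w}.
\end{equation}

\begin{lemma}
(a) Every nonzero ideal of $\fg$ contains the ideal $P$.

(b) Every subalgebra of $\fn$ that maps isomorphically onto $\fn/\fa$ equals $\beta_{0,r,w}(J)$ for some $r,w$.
\end{lemma}

\begin{proof}
(a) Let $\xi=tH+J_\omega+K_a+P_b\neq0$ lie in the ideal. If $\omega\ne0$, use $[\xi,P_c]=P_{\omega\times c}$. If $\omega=0$ and $t\ne0$, use $[K_c,\xi]=tP_c$. If $\omega=0$, $t=0$ and $a\ne0$, use $[\xi,H]=P_a$. Otherwise $\xi\in P$. In each case the ideal contains a nonzero element of $P$, and brackets with $J$ give the rest of $P$.

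(b) The subalgebra is $\{J_\omega+K_{A\omega}+P_{B\omega}\}$ for two matrices $A,B$. Closure under brackets gives
\[
A(\omega\times\omega')=A\omega\times\omega'+\omega\times A\omega'=\big((\tr A)I-A^T\big)(\omega\times\omega').
\]
So $A+A^T=(\tr A)I$. Taking traces gives $\tr A=0$, and therefore $A$ is skew. The same holds for $B$.
\end{proof}

\begin{lemma}
Every automorphism $\alpha$ of $\fg$ with $\kappa\circ\alpha=\kappa$ has the form $\alpha_{S,\lambda}\beta_{\tau,r,w}$, with parameters that depend smoothly on $\alpha$.
\end{lemma}

\begin{proof}
The map $\alpha$ preserves $\fn$, its radical $\fa$, and the unique minimal ideal $P$. On $\fn/\fa=(\R^3,\times)$ it induces a rotation $S$. After composing with $\alpha_{S,1}^{-1}$, we have $\alpha J_\omega\in J_\omega+\fa$.

As $\fa$ is abelian, $\alpha|_\fa$ now commutes with the action of $J$. A real matrix commuting with every $[\omega\times]$ is scalar, so $\alpha K_a=\lambda K_a+\tau'P_a$ and $\alpha P_b=\lambda'P_b$, with $\lambda'\neq0$. The relation $[\alpha J_\omega,\alpha H]=0$, read modulo $\fa$, gives $\alpha H\in H+\fa$. Then $[\alpha K_a,\alpha H]=\alpha P_a$ gives $\lambda=\lambda'$. After composing with $\alpha_{I,\lambda}^{-1}$, we have $\alpha K_a=K_a+\tau P_a$ and $\alpha P_b=P_b$.

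By Lemma 3.1(b), $\alpha J_\omega=J_\omega-K_{\omega\times w}+P_{\omega\times r}$. Write $\alpha H=H+K_c+P_e$. Then
\[
0=[\alpha J_\omega,\alpha H]=K_{\omega\times c}+P_{\omega\times(e-w)}\qquad(\forall\omega),
\]
so $c=0$ and $e=w$. Finally, all the parameters can be read smoothly from the matrix blocks of $\alpha_{S,\lambda}\beta_{\tau,r,w}$.
\end{proof}

\begin{lemma}
Under (A1), the elements $\xi_u$, $u\in U$, generate $\fg$.
\end{lemma}

\begin{proof}
Let $\fh$ be the subalgebra they generate. Two values of $\omega$ are linearly independent, so $\fh$ maps onto $\fg/(\R H\oplus\fa)=\mathfrak{so}(3)$. By Levi's theorem, a surjection of a finite-dimensional real Lie algebra onto a semisimple one splits. The resulting copy of $\mathfrak{so}(3)$ in $\fh$ is perfect, so it lies in $\fn$. By Lemma 3.1(b) it equals $\beta(J)$ for some $\beta=\beta_{0,r,w}$.

Thus $\fh_1=\beta^{-1}\fh$ contains $J$ and an element with $\kappa=1$. The operator $-\frac12\sum_i(\operatorname{ad}J_{e_i})^2$ preserves $\fh_1$, kills $H$ and is the identity on $\fn$. Hence $\fh_1=\R H\oplus J\oplus(\fh_1\cap\fa)$.

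If $\fh_1\cap\fa\subset P$, then $\xi_u\in\beta(\R H\oplus J\oplus P)$. This gives $a(u)+\omega(u)\times w=0$ for all $u$, contrary to (A1). So $\fh_1$ contains some $K_a+P_b$ with $a\ne0$. Brackets with $H$ and $J$ then give all of $P$, and next all of $K$.
\end{proof}

For a model $\Sigma$ and a word $\xi_1,\dots,\xi_k$ in $\fg$, possibly empty, denote
\[
\ell(\xi_1,\dots,\xi_k)=(\xi_1\cdots\xi_kh)(x_0).
\]
These maps are multilinear and satisfy
\begin{equation}\label{rule}
\ell(\dots,\xi,\eta,\dots)-\ell(\dots,\eta,\xi,\dots)=\ell(\dots,[\xi,\eta],\dots).
\end{equation}
On any Lie algebra, multilinear maps that satisfy \eqref{rule} and vanish on all words in a subset also vanish on all words in the subalgebra it generates.

For $c_1,c_2\in\R^3$, denote $D=c_1\cdot\partial_p+c_2\cdot\partial_v$ and $D_1=c_2\cdot\partial_p$, and define
\[
W=\{(c_1,c_2):\ Dh\doteq0,\ D_1h\doteq0\}.
\]
This is the space of drifts $c_1t+\frac12c_2t^2$ of the position that the sensor cannot see. The field $D$ commutes with $\fn$, we have $[D,H]=D_1$, and $D_1$ commutes with $\fg$. By induction on $k$,
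\begin{equation}\label{W}
(c_1,c_2)\in W\ \Longrightarrow\ D\xi_1\cdots\xi_kh\doteq0\qquad(\forall\xi_j\in\fg).
\end{equation}

Given two models and a pair $(S,\lambda)$, there are unique $Q\in SO(3)$ and $c_0,c_1,c_2\in\R^3$ such that
\begin{equation}\label{T}
x_0'=T(x_0),\quad g'=\lambda Q(g+c_2),\quad\text{where } T(R,v,p)=\big(QRS^T,\ \lambda Q(v+c_1),\ \lambda Q(p+c_0)\big).
\end{equation}
The diffeomorphism $T$ carries $J_\omega$, $K_a$, $P_b$ and $H+D$ to $J_{S\omega}$, $K_{\lambda Sa}$, $P_{\lambda Sb}$ and the field $H$ of $\Sigma'$. Writing $\tilde\xi=\xi+\kappa(\xi)D$, we obtain
\begin{equation}\label{pull}
\ell'(\alpha_{S,\lambda}\xi_1,\dots,\alpha_{S,\lambda}\xi_k)=\big(\tilde\xi_1\cdots\tilde\xi_k(h'\circ T)\big)(x_0).
\end{equation}

\begin{theorem}
Let $\Sigma$ satisfy (A1) and (A2), and let $\Sigma'$ be any model. Then $\Sigma\sim\Sigma'$ if and only if there are $S\in SO(3)$ and $\lambda\ne0$ such that, with $T,c_1,c_2$ given by \eqref{T},
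\begin{itemize}
\item[(i)] $\omega'(u)=S\omega(u)$ and $a'(u)=\lambda Sa(u)$ for all $u\in U$;
\item[(ii)] $h'\circ T\doteq h$;
\item[(iii)] $(c_1,c_2)\in W$.
\end{itemize}
The ``if'' part holds without (A1) and (A2).
\end{theorem}

\begin{proof}
Assume (i)--(iii). By \eqref{W} and induction on $k$,
\begin{equation}\label{same}
\tilde\xi_1\cdots\tilde\xi_k(h'\circ T)\doteq\xi_1\cdots\xi_kh\qquad(\forall\xi_j\in\fg).
\end{equation}
Since $\xi_u'=\alpha_{S,\lambda}\xi_u$, formula \eqref{pull} gives $\Sigma\sim\Sigma'$.

Conversely, assume $\Sigma\sim\Sigma'$. Let $L\subset\fg\oplus\fg$ be the subalgebra generated by the pairs $(\xi_u,\xi_u')$. The maps
\[
\Lambda\big((\xi_1,\xi_1'),\dots,(\xi_k,\xi_k')\big)=\ell(\xi_1,\dots,\xi_k)-\ell'(\xi_1',\dots,\xi_k')
\]
are multilinear, satisfy \eqref{rule}, and vanish on words in the generators. So they vanish on all words in $L$.

By Lemma 3.3, the first projection maps $L$ onto $\fg$. Therefore $\{\eta:(\eta,0)\in L\}$ is an ideal of $\fg$. Suppose it is nonzero. By Lemma 3.1(a), $(P_b,0)\in L$ for all $b$. Lift any $Y_1,\dots,Y_k\in\fn$ to elements $(Y_j,Y_j')$ of $L$. Then
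\[
0=\Lambda\big((Y_1,Y_1'),\dots,(Y_k,Y_k'),(P_b,0)\big)=(Y_1\cdots Y_kP_bh)(x_0).
\]
By \eqref{flat}, $P_bh\doteq0$ for all $b$, contrary to (A2).

Hence the second projection is injective on $L$. As the first is surjective, $\dim L=10$ and both are bijective. Thus $L$ is the graph of an automorphism $\alpha$. The generators lie in the subalgebra $\{\kappa(\xi)=\kappa(\xi')\}$, so $\kappa\circ\alpha=\kappa$. Lemma 3.2 gives $\alpha=\alpha_{S,\lambda}\beta_{\tau,r,w}$.

The element $\alpha\xi_u=\xi_u'$ has no $P$-component. By \eqref{beta} and (A1), $\tau=0$ and $r=w=0$. So $\alpha=\alpha_{S,\lambda}$, which is (i).

Now $\ell'(\alpha\xi_1,\dots,\alpha\xi_k)=\ell(\xi_1,\dots,\xi_k)$ for all words in $\fg$. Prefixing arbitrary words in $\fn$ and using \eqref{flat} and \eqref{pull}, we get \eqref{same}. The empty word gives (ii). The word $H$ gives $Dh\doteq0$. The word $H,H$ then gives $DHh\doteq0$, so $D_1h=DHh-HDh\doteq0$. This is (iii).
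\end{proof}

Thus the only ambiguities are the choice of body axes, a similarity of space, and the drifts in $W$. Next we prove the infinitesimal statement, which does not follow formally from the global one.

\begin{theorem}
Let the model at $z$ satisfy (A1) and (A2). Then $n\in\nul(O)$ if and only if there are $\mu\in\R$ and $\sigma,q,c_0,c_1,c_2\in\R^3$ such that, with the vector field
\[
Z=\big([q\times]R-R[\sigma\times],\ \ \mu v+q\times v+c_1,\ \ \mu p+q\times p+c_0\big),
\]
we have
\begin{equation}\label{dT}
\delta x_0=Z(x_0),\qquad \delta g=\mu g+q\times g+c_2,
\end{equation}
and
\begin{itemize}
\item[(i)] $\delta\omega(u)=\sigma\times\omega(u)$ and $\delta a(u)=\sigma\times a(u)+\mu a(u)$ for all $u\in U$;
\item[(ii)] $\delta h+Zh\doteq0$;
\item[(iii)] $(c_1,c_2)\in W$.
\end{itemize}
The ``if'' part holds without (A1) and (A2).
\end{theorem}

\begin{proof}
Let $\Sigma_s$ be the models along a curve through $z$ with velocity $n$, and let $\ell_s$ be their maps $\ell$. On the real Lie algebra $\fg+\varepsilon\fg$ with $\varepsilon^2=0$, define
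\[
\Lambda(\xi_1+\varepsilon\eta_1,\dots,\xi_k+\varepsilon\eta_k)=\frac{d}{ds}\Big|_{s=0}\ell_s(\xi_1+s\eta_1,\dots,\xi_k+s\eta_k).
\]
These maps are multilinear and satisfy \eqref{rule}. By the chain rule, $n\in\nul(O)$ exactly when $\Lambda$ vanishes on all words in the elements $\xi_u+\varepsilon\,\delta\xi_u$. Equivalently, $\Lambda$ vanishes on all words in the subalgebra $L$ they generate.

Given $\sigma$ and $\mu$, put $S_s=\exp(s[\sigma\times])$ and $\lambda_s=e^{s\mu}$. Let $d_{\sigma,\mu}$ be the derivative of $\alpha_{S_s,\lambda_s}$ at $s=0$. Apply \eqref{T} to $\Sigma_0$, $\Sigma_s$ and $(S_s,\lambda_s)$. At $s=0$ the resulting map $T_s$ is the identity. The derivatives of its rotation and of the three vectors in \eqref{T} give the unique solution $q,c_0,c_1,c_2$ of \eqref{dT}, and the derivative of $T_s$ is $Z$. Differentiating \eqref{pull} gives
\begin{multline}\label{dpull}
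\Lambda(\xi_1+\varepsilon d_{\sigma,\mu}\xi_1,\dots,\xi_k+\varepsilon d_{\sigma,\mu}\xi_k)\\
=\Big(\xi_1\cdots\xi_k(\delta h+Zh)+\sum_{j=1}^k\kappa(\xi_j)\,\xi_1\cdots\xi_{j-1}D\,\xi_{j+1}\cdots\xi_kh\Big)(x_0).
\end{multline}
Condition (i) says that $\delta\xi_u=d_{\sigma,\mu}\xi_u$. Under (ii) and (iii), the right side of \eqref{dpull} vanishes by \eqref{W}. This proves the ``if'' part.

Conversely, let $n\in\nul(O)$. By Lemma 3.3, $L$ maps onto $\fg$ modulo $\varepsilon$, so $\{\eta:\varepsilon\eta\in L\}$ is an ideal of $\fg$. If it is nonzero, it contains $P$. Lifting any $Y_j\in\fn$ to $Y_j+\varepsilon\eta_j\in L$, we then find
\[
0=\Lambda(Y_1+\varepsilon\eta_1,\dots,Y_k+\varepsilon\eta_k,\varepsilon P_b)=(Y_1\cdots Y_kP_bh)(x_0),
\]
contrary to (A2). Hence $L=\{\xi+\varepsilon d\xi:\xi\in\fg\}$ for a derivation $d$. The generators lie in $\fg+\varepsilon\fn$, so $\kappa\circ d=0$.

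Apply Lemma 3.2 to the automorphisms $\exp(sd)$. Let $[\sigma\times],\mu,\dot\tau,\dot r,\dot w$ be the derivatives of their parameters at $s=0$. By \eqref{beta}, the $P$-component of $d\xi_u$ is $\dot\tau a(u)+\omega(u)\times\dot r+\dot w$. It vanishes because $d\xi_u=\delta\xi_u$. By (A1), $d=d_{\sigma,\mu}$, which gives (i).

So \eqref{dpull} vanishes for all words in $\fg$. Words in $\fn$ give (ii). Words in $\fn$ followed by $H$ give $Dh\doteq0$. Words in $\fn$ followed by $H,H$ give $D_1h+2HDh=(DH+HD)h\doteq0$. This proves (iii).
\end{proof}

\begin{theorem}
(a) If $\Phi$ violates (A1), then the characterization in Theorem 3.1 fails for some analytic $h$ satisfying (A2).

(b) It also fails for every model that satisfies (A1) and violates (A2).
\end{theorem}

\begin{proof}
For $(\tau,r,w)\ne0$, define
\[
\Psi(R,v,p)=(R,\ v+\tau g-Rw,\ p+\tau v+Rr),\qquad \Sigma'=\big(\Psi(x_0),\ g,\ (\omega,a-\omega\times w),\ h\circ\Psi^{-1}\big).
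\]
Differentiation shows that $\Psi$ carries $f_u-P_{e(u)}$ to $f_u'$, where $e(u)=\tau a(u)+\omega(u)\times r+w$.

(a) Choose $(\tau,r,w)\neq0$ with $e\equiv0$. Then $\Sigma\sim\Sigma'$ for every $h$. Take $h(x)=x\in\R^{15}$. Condition (ii) would give $T=\Psi$, by analyticity. But the last two components of $T$ do not depend on $R$, and the last does not depend on $v$. This would force $(\tau,r,w)=0$.

(b) The fields $\partial/\partial p_i$ commute with $\fg$, so $P_b\xi_1\cdots\xi_kh\doteq0$ for every word. The terms $P_{e(u)}$ therefore do not affect the Lie derivatives, and $\Sigma\sim\Sigma'$. Take $w\ne0$. Condition (i) would give $S=I$, since two values of $\omega$ are independent. It would then give $(\lambda-1)a+\omega\times w=0$ on $U$, contrary to (A1).
\end{proof}

\section{OBSERVABILITY OF VINS}

Let there be $N\ge1$ features, with global positions $p_{f_i}$. The observation has the components
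\begin{equation}\label{cam}
h_i=\Pi_i(\rho_i),\qquad \rho_i=R^T(p_{f_i}-p).
\end{equation}
The smooth map $\Pi_i$ includes the extrinsics and the lens, and may be unknown. We assume
\begin{itemize}
\item[(A3)] $d\Pi_i\not\doteq0$ at the initial value of $\rho_i$, for each $i$.
\end{itemize}
This holds at every point for any nonconstant analytic map on a connected domain. Examples are the perspective projection, one image coordinate, the range, and the identity map of the LINS model in \cite{Li}.

\begin{lemma}
Under (A3), if $e\in\R^3$ and $d\Pi_i(\rho_i)R^Te\doteq0$ for some $i$, then $e=0$. In particular (A2) holds and $W=0$.
\end{lemma}

\begin{proof}
Use $(R,v,\rho_i)$ as coordinates. Some partial derivative of $d\Pi_i$, of order at least zero, has a nonzero row $b^T$ at the initial point. The analytic function $b^TR^Te$ has zero Taylor series at $R_0$. So it vanishes on $SO(3)$, and $e=0$. The last claim follows from $\partial_vh=0$ and $c\cdot\partial_ph_i=-d\Pi_i(\rho_i)R^Tc$.
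\end{proof}

\begin{theorem}
Consider models of the form \eqref{cam} with a known $g\ne0$ and arbitrary IMU responses. Let $\Sigma$ satisfy (A1) and (A3).

(a) $\Sigma'\sim\Sigma$ if and only if there are $S,Q\in SO(3)$, $\lambda=\pm1$ and $c_0\in\R^3$ with $\lambda Qg=g$ and
\begin{gather*}
R_0'=QR_0S^T,\quad v_0'=\lambda Qv_0,\quad p_0'=\lambda Q(p_0+c_0),\quad p_{f_i}'=\lambda Q(p_{f_i}+c_0),\\
\omega'=S\omega,\quad a'=\lambda Sa,\quad \Pi_i'(\lambda S\rho)\doteq\Pi_i(\rho).
\end{gather*}

(b) $n\in\nul(O)$ if and only if there are $\sigma,c_0\in\R^3$ and $q\in\R g$ with
\begin{gather*}
\delta R_0=[q\times]R_0-R_0[\sigma\times],\quad \delta v_0=q\times v_0,\quad \delta p_0=q\times p_0+c_0,\quad \delta p_{f_i}=q\times p_{f_i}+c_0,\\
\delta\omega=\sigma\times\omega,\quad \delta a=\sigma\times a,\quad \delta\Pi_i(\rho)+d\Pi_i(\rho)(\sigma\times\rho)\doteq0.
\end{gather*}
\end{theorem}

\begin{proof}
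(a) Apply Theorem 3.1. Since $W=0$, condition (iii) says $c_1=c_2=0$. Then $g=\lambda Qg$, so $\lambda=\pm1$. Fix $i$ and write $p_{f_i}'=\lambda Q(p_{f_i}+c_0+e)$. Condition (ii) reads
\[
\Pi_i'\big(\lambda S(\rho_i+R^Te)\big)\doteq\Pi_i(\rho_i).
\]
Differentiate along the motion $R\mapsto\exp(t[\eta\times])R$ with $\rho_i+R^Te$ held fixed. The left side does not change, so $d\Pi_i(\rho_i)R^T(\eta\times e)\doteq0$ for every $\eta$. By Lemma 4.1, $e=0$. With $e=0$, the conditions of Theorem 3.1 are exactly those stated.

(b) Apply Theorem 3.2. Again $c_1=c_2=0$, and $\mu g+q\times g=0$ means that $\mu=0$ and $q\in\R g$. With $e=\delta p_{f_i}-q\times p_{f_i}-c_0$, condition (ii) reads
\[
\delta\Pi_i(\rho_i)+d\Pi_i(\rho_i)(\sigma\times\rho_i)+d\Pi_i(\rho_i)R^Te\doteq0.
\]
Differentiating in $R$ with $\rho_i$ fixed gives $d\Pi_i(\rho_i)R^T(\eta\times e)\doteq0$ for every $\eta$. So $e=0$, and the stated conditions remain.
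\end{proof}

\begin{lemma}
For IMU responses of the form \eqref{bias} satisfying (A1), condition (i) forces $S=I$, $\lambda=1$ in Theorem 3.1, and $\sigma=0$, $\mu=0$ in Theorem 3.2.
\end{lemma}

\begin{proof}
The difference $\omega'-\omega=(S-I)\omega$ is constant on $U$, and the values of $\omega$ are not collinear. So $S$ fixes two independent vectors, and $S=I$. Next, $(\lambda-1)a$ is constant while $a$ is not, so $\lambda=1$. The same argument applies with $[\sigma\times]$ and $\mu$ in place of $S-I$ and $\lambda-1$.
\end{proof}

\begin{corollary}
Let $g\neq0$ be known. Let the IMU follow \eqref{full}, or \eqref{bias} with (A1), and let (A3) hold.

(a) Another model of the same form is equivalent to $\Sigma$ exactly when it has the same IMU parameters, $\Pi_i'\doteq\Pi_i$ for all $i$, and its navigation state and features are obtained by one translation and one rotation about $g$.

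(b) Let $z$ consist of $x_0$, the features, the IMU parameters and any parameters of the $\Pi_i$. Then $\nul(O)$ is the direct sum of the four-dimensional space
\[
(\delta R_0,\ \delta v_0,\ \delta p_0,\ \delta p_{f_i})=\big([q\times]R_0,\ q\times v_0,\ q\times p_0+c_0,\ q\times p_{f_i}+c_0\big),\qquad q\in\R g,\ c_0\in\R^3,
\]
and the space of variations of the parameters of the $\Pi_i$ for which every $\delta\Pi_i\doteq0$.
\end{corollary}

\begin{proof}
By Theorem 4.1, it suffices to show that $S=I$, $\lambda=1$ and $\sigma=0$. For \eqref{bias} this is Lemma 4.2. For \eqref{full}, the matrix $\lambda S=A_a'A_a^{-1}$ is orthogonal and upper triangular with positive diagonal. So $\lambda S=I$, and determinants give $\lambda=1$. Likewise $[\sigma\times]=(\delta A_a)A_a^{-1}$ is skew and upper triangular, hence zero.
\end{proof}

Assumption (A3) is also necessary for (b). If $d\Pi_i\doteq0$, then moving the $i$-th feature alone gives $\delta h\doteq0$, which is unobservable. For the two models of \cite{Li}, (A3) always holds. So $O$ has constant rank $3N+11$ on the whole state space, even if all features lie on one line of sight.

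\section{OBSERVABILITY OF LINS}

A lidar scene need not contain point features. Let $h=h(R,p)$ be any smooth function of the pose, and denote
\[
V=\{c\in\R^3:\ c\cdot\partial_ph\doteq0\}.
\]
Then $W=V\times V$, and (A2) says that $V\ne\R^3$.

\begin{theorem}
Consider models with a known $g\ne0$ and an IMU of the form \eqref{bias}. Let $\Sigma$ satisfy (A1), with $h=h(R,p)$ and $V\ne\R^3$.

(a) $\Sigma'\sim\Sigma$ if and only if the biases agree, $x_0'=T(x_0)$ and $h'\circ T\doteq h$, where
\[
T(R,v,p)=\big(QR,\ Q(v+c_1),\ Q(p+c_0)\big)
\]
for some $Q\in SO(3)$, $c_0\in\R^3$ and $c_1\in V$ with $Q^Tg-g\in V$.

(b) Let $z=(x_0,b_g,b_a,m)$ and $h=h(R,p;m)$, where the scene $m$ lies in a manifold on which rigid motions act smoothly. Assume that $h$ is unchanged when one rigid motion is applied to both the pose and the scene, and that $\delta h\doteq0$ only for $\delta m=0$. Then
\begin{equation}\label{dim}
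\dim\nul(O)=4+\dim V+\dim(V\cap g^\perp).
\end{equation}
\end{theorem}

\begin{proof}
Part (a) is Theorem 3.1 combined with Lemma 4.2.

For (b), Lemma 4.2 gives $\sigma=0$, $\mu=0$ and $\delta b_g=\delta b_a=0$ in Theorem 3.2. By the two assumptions on $h$, condition (ii) says that $\delta m$ is induced by the infinitesimal rigid motion $(q,c_0)$. Since $c_2=-q\times g$, the map $(q,c_0,c_1)\mapsto n$ is a linear bijection from
\[
\{(q,c_0,c_1):\ c_1\in V,\ q\times g\in V\}
\]
onto $\nul(O)$. The map $q\mapsto q\times g$ has kernel $\R g$ and image $g^\perp$, which gives \eqref{dim}.
\end{proof}

For edges and planes measured in the IMU frame, $V$ is the intersection of their direction spaces, and \eqref{dim} reproduces Table I of \cite{Li26}. Part (a) also shows ambiguities that a rank test misses. If $V=\R e$ for a unit vector $e$ that is not horizontal, as in a sloping tunnel, then $Q^Tg$ takes exactly two values, $g$ and $g-2(g\cdot e)e$.

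\begin{corollary}
Let $g\ne0$ be known and let the IMU follow \eqref{bias} with (A1). Let $h$ be the range along one body-fixed beam, of unknown mounting, to an unknown smooth surface. Suppose that at $x_0$ the beam meets the surface transversally at a point of nonzero Gaussian curvature. Then the Lie derivatives determine the biases, the body velocity $R_0^Tv_0$ and the body gravity $R_0^Tg$.
\end{corollary}

\begin{proof}
Let $b$ be the unit direction of the beam in the body frame, and $\nu$ the unit normal at the point it meets. Implicit differentiation gives $c\cdot\partial_ph=-(\nu\cdot c)/(\nu\cdot Rb)$. The map from $p$ to that point is a submersion onto the surface. So if $c\in V$, the function $\nu\cdot c$ on the surface vanishes at the initial point together with its differential. Thus $c$ is tangent and lies in the kernel of the shape operator, which forces $c=0$. Now apply Theorem 5.1(a) with $V=0$.
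\end{proof}

\section{PROOF OF OBSERVABILITY FROM ONE TRAJECTORY}

So far, models have been compared under all readings. We now show that one generic reading is enough when the IMU response is affine and invertible.

Fix an integer $k\ge0$. For $u\in C^k([0,1],\R^6)$, let $\osc_{I'}$ be the modulus of continuity of $u^{(k)}$ on an interval $I'$. Call $u$ \emph{rich} if the following holds for all disjoint nondegenerate compact intervals $I,I'\subset[0,1]$ with rational ends, all $i\le6$ and all integers $M\ge1$. There are $s,t\in I$ for which $\Delta=u^{(k)}(t)-u^{(k)}(s)$ satisfies
\begin{equation}\label{rich}
|\Delta_i|>M\Big(|t-s|+\sum_{j\ne i}|\Delta_j|+\osc_{I'}(M|t-s|)\Big).
\end{equation}

\begin{lemma}
(a) The rich readings form a dense $G_\delta$ subset of $C^k([0,1],\R^6)$.

(b) Let $u$ be rich and $I\subset[0,1]$ an open interval. Let $c:I\to\R^6$ and $\chi:I\to[0,1]$ be $C^{k+1}$, with $\chi(t)\ne t$ on $I$. If
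\[
c(t)\cdot u(t)=G\big(t,u(\chi(t))\big)\qquad(t\in I),
\]
where $G$ is $C^{k+1}$ near these arguments, then $c=0$. In particular, $c=0$ whenever $c\cdot u$ is $C^{k+1}$.
\end{lemma}

\begin{proof}
(a) For fixed $I,I',i,M$ the condition is open. To see that it is dense, start with a smooth $u$ and add $\gamma^{-k-1/2}\theta(t)\sin\gamma t$ to $u_i$. Here $\theta$ is a cutoff supported in $I$ and equal to $1$ on a subinterval. The added term tends to zero in $C^k$ as $\gamma\to\infty$. For suitable $s,t$ with $|t-s|=\pi/\gamma$, the left side of \eqref{rich} is at least $\gamma^{-1/2}$, while the right side is at most a constant times $\gamma^{-1}$. Baire's theorem gives (a).

(b) Suppose that $c_i\ne0$ somewhere. Shrink $I$ to a compact rational interval on which $|c_i|$ is bounded below, and such that $\chi(I)$ lies in a compact rational interval $I'$ disjoint from $I$. Differentiating $k$ times gives
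\[
c(t)\cdot u^{(k)}(t)=G_1\big(t,u^{(k)}(\chi(t))\big).
\]
The function $G_1$ is $C^1$, because the derivatives of $u$ of order below $k$ are $C^1$. Hence, for a constant $C$ and all $s,t\in I$,
\[
|c(t)\cdot\Delta|\le C\big(|t-s|+\osc_{I'}(C|t-s|)\big).
\]
This contradicts \eqref{rich} for large $M$. For the last claim, take $\chi$ to be a constant outside $I$.
\end{proof}

\begin{lemma}
Let $u$ be rich, and let $X(t)$ solve $\dot X=F_0(X)+\sum_{i=1}^6u_i(t)F_i(X)$ for smooth fields $F_i$ on a manifold. If a smooth function $G$ vanishes along $X(t)$ on an open interval, then so do all its iterated Lie derivatives along $F_0,\dots,F_6$.
\end{lemma}

\begin{proof}
The curve $X$ is $C^{k+1}$, and $F_0G+\sum_iu_iF_iG=0$ along it. By Lemma 6.1(b), $F_iG=0$ along it for $i\ge1$, and hence also for $i=0$. Now iterate.
\end{proof}

\begin{theorem}
Let $u$ be rich. Let $x(t)$ and $x'(t)$ be the trajectories driven by $u$ in two models whose responses $\Phi,\Phi':\R^6\to\R^6$ are affine and invertible. Suppose that on an open interval $I$
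\begin{equation}\label{clock}
h(x(t))=h'\big(x'(\varphi(t))\big),\qquad \varphi(t)=\psi(t,x(t))\in[0,1],
\end{equation}
where $h$, $h'$ and $\psi$ are smooth near these arguments. Suppose also that $h$ satisfies (A2) at $x(t)$ for all $t\in I$. Then $\varphi(t)=t$ on $I$, and the two models started at $x(t)$ and $x'(t)$ are equivalent for every $t\in I$. In particular, they are related as in Theorem 3.1.
\end{theorem}

\begin{proof}
Write $f_u=F_0+\sum_iu_iF_i$, and similarly for $f_u'$. In each model $F_1,\dots,F_6$ span $J\oplus K$, and together with $F_0$ they generate $\fg$. If $h(x(t))$ had a constant value $y_0$ on a subinterval, Lemma 6.2 and \eqref{flat} would give $h\doteq y_0$ there, contrary to (A2). So neither this signal nor $\varphi$ is constant on a subinterval.

Suppose that $\varphi$ is not the identity. It is $C^{k+1}$, with $\dot\varphi=\partial_t\psi+f_{u(t)}\psi$. Shrink $I$ around a suitable $t_1$, and put $\bar u=u(t_1)$, so that on $I$
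\[
\varphi(t)\ne t,\qquad \dot\varphi(t)\ne0,\qquad (\partial_t\psi+f_{\bar u}\psi)(t,x(t))\ne0.
\]
Call a smooth scalar function $G'$ \emph{matched} if $G'(x'(\varphi(t)))=G(t,x(t))$ on $I$ for some $G$ that is smooth near these arguments. For such a function, differentiation gives
\begin{equation}\label{match}
\big(\partial_t\psi+f_{u(t)}\psi\big)\cdot\big(f'_{u(\varphi(t))}G'\big)\big(x'(\varphi(t))\big)=\partial_tG+f_{u(t)}G.
\end{equation}
Divide by the first factor and take $\varphi(t)$ as the independent variable. Lemma 6.1(b), with $\chi=\varphi^{-1}$, shows that $F_i'G'=0$ along $x'$ on $\varphi(I)$ for $i\ge1$.

Equation \eqref{match} is now affine in $u(t)$ with $C^{k+1}$ coefficients. By Lemma 6.1(b), the coefficients on its two sides agree, so $u(t)$ may be replaced by $\bar u$. Therefore $F_0'G'$ is also matched, by the function $(\partial_tG+f_{\bar u}G)/(\partial_t\psi+f_{\bar u}\psi)$.

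The components of $h'$ are matched. Hence $F_i'h'$ and $F_i'F_0'h'$ vanish along $x'$ on $\varphi(I)$ for $i\ge1$. By Lemma 6.2, so does $F_0'F_i'h'$. The fields $F_i'$ and $[F_i',F_0']$ span $\fn$ by \eqref{br}, so $dh'=0$ along this arc. The signal \eqref{clock} is then constant, a contradiction.

Thus $\varphi(t)=t$ on the original interval. Lemma 6.2, applied to $h(x)-h'(x')$ on the product of the two state spaces, shows that all the Lie derivatives \eqref{lie} agree.
\end{proof}

\begin{corollary}
Let $u$ be rich, let $g\ne0$ be known, and let the IMU follow \eqref{full}. Let one feature be observed continuously during an open time interval, through an unknown smooth $\Pi$ whose row coordinate $y_2$ satisfies (A3) along the trajectory. Let the observation made at time $t$ carry the stamp $t-t_d-t_ry_2(t)$, with unknown offset $t_d$ and readout coefficient $t_r$. Then $u$ and the stamped observations determine $t_d$, $t_r$ and all IMU parameters. They determine the navigation state and the feature up to translation and rotation about $g$.
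\end{corollary}

\begin{proof}
If a second model of this form produces the same stamped observations, then \eqref{clock} holds with
\[
\varphi(t)=t+(t_d'-t_d)+(t_r'-t_r)y_2(t).
\]
By Lemma 4.1 and Theorem 6.1, $\varphi(t)=t$. The first paragraph of the last proof, applied to the row coordinate alone, shows that $y_2$ is not constant. So $t_r'=t_r$ and $t_d'=t_d$. The two models are equivalent by Theorem 6.1, and Corollary 4.1(a) gives the rest.
\end{proof}

\end{document}
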